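# A One-Inequality Proof that Weak Informational Sufficiency Implies Operational Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva, Tobar, Vicuña and Cordova proved that a sequence of representations attains the minimum probability of error in the limit whenever a weak form of its information loss vanishes. We derive this theorem, in full generality, by applying $\ln z\le z-1$ to a single random variable. The argument starts from the definitions and treats discrete and continuous representations together. It avoids the rate-distortion and quantization results behind the original proof. It also avoids Pinsker's inequality and the sub-Gaussian estimates behind the shorter known routes. The proof gives a non-asymptotic bound that does not depend on the number of classes.

## I. Introduction

A classifier often sees an observation $X$ only through a lossy representation $U=\eta(X)$. The cost of this restriction for predicting a label $Y$ can be measured in two ways: by the mutual information that is lost, or by the increase in the minimum probability of error (MPE). Many methods for learning representations control the first quantity, while the user cares about the second.

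Silva, Tobar, Vicuña and Cordova [1] (see also [2]) showed that only part of the lost information matters. Let $\tilde U$ be the label predicted from $X$ by the MPE rule. They call a sequence $\{U_i\}_{i\ge1}$ *weakly information sufficient* (WIS) if $I(\tilde U;Y|U_i)\to0$. They call it *operationally sufficient* (OS) if the MPE $\ell_{U_i}$ based on $U_i$ tends to the MPE $\ell_X$ based on $X$. Their main theorem [1, Th. 2] states that WIS implies OS. This paper asks how little is needed to prove it.

### A. Contributions

We prove the theorem by taking expectations in $\ln Z\le Z-1$ for one random variable $Z$. This variable is a ratio of two posterior probabilities of the true label, discounted by a factor $1-t$ when $\tilde U$ is wrong. The mean of $\ln Z$ contains the weak information loss and $\ell_X$, and the mean of $Z$ is bounded in terms of $\ell_U$. The outcome (Theorem 1) is

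$$t\,\ell_U\le I(\tilde U;Y|U)+\ell_X\ln\frac1{1-t},\qquad 0<t<1 .$$

Letting the information term vanish, and then letting $t\downarrow0$, gives the main theorem (Theorem 2). The same computation gives the extension in [1] to a class of models (Theorem 3).

### B. Related Work

The proof in [1] first treats finite quantizers. It applies a bound of Ho and Verdú [3] in each cell, proves that this bound is uniformly positive by an optimization over the simplex, and concludes through convergence in probability. It then reaches continuous representations through the sufficient partitions of Liese, Morales and Vajda [4].

Shorter routes come from the literature on excess risk. Xu and Raginsky [5, Sec. 3.4] bound the excess risk by the conditional information that the optimal action carries about the label. In the present setting their result reads

$$\ell_U-\ell_X\le\sqrt{I(\tilde U;Y|U)/2},\tag{1}$$

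which already implies the theorem. Györfi, Linder and Walk [6] obtain bounds of this kind for transformations of a feature vector, and [7] extends them to other divergences. This route uses a conditionally independent copy of the decision, the Donsker–Varadhan inequality and Hoeffding's lemma.

The shortest route that we know obtains (1) from Pinsker's inequality. Rimanic et al. [8, Lem. 4.3] argue in this way for finite alphabets and the full information loss. If $p$ and $q$ are the posteriors of $Y$ given $(\tilde U,U)$ and given $U$, then

$$\ell_U-\ell_X\le\mathbb E[p_{\tilde U}-q_{\tilde U}]\le\mathbb E\|p-q\|_{TV}\le\mathbb E\sqrt{D(p\|q)/2}\le\sqrt{I(\tilde U;Y|U)/2}.$$

Here the passage from information to probability is delegated to Pinsker's inequality. Its usual proof [9] reduces to two-point distributions by the log-sum inequality and then settles that case by calculus. Our proof is about as long as the chain above, but it delegates nothing: it is the textbook proof of $D(p\|q)\ge0$ with one weight inserted.

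The devices involved are classical. Inserting a weight in that proof is the idea behind the variational bound of Nguyen, Wainwright and Jordan [10]. The form of Theorem 1 is familiar from Catoni's PAC-Bayesian bounds [11], and reading side information as a gain from reweighted bets goes back to Kelly [12]. What we contribute is the observation that one unnormalized, two-valued weight proves the whole theorem.

### C. Organization

Sections II and III fix the notation and the notions of sufficiency. Section IV states the main results, and Section V extends them to a class of models. Section VI summarizes, and Section VII contains the proofs.

## II. Preliminaries

Let $(X,Y)\sim\mu_{X,Y}$, where $Y$ takes values in $\mathcal Y=\{1,\dots,M\}$ and $X$ takes values in any measurable space ($\mathbb R^d$ in [1]). Logarithms are natural. The choice of base does not affect the asymptotic statements.

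### A. Error Probability and Conditional Entropy

For a random element $V$, write $\mu_{Y|V}(y|V)=\mathbb P(Y=y\mid V)$. If $f_1,\dots,f_M$ are non-negative measurable functions of $V$, the definition of conditional probability gives

$$\mathbb E[f_Y]=\mathbb E\sum_{y\in\mathcal Y}\mu_{Y|V}(y|V)\,f_y.\tag{2}$$

In particular, $\mu_{Y|V}(Y|V)>0$ almost surely. The MPE and the conditional entropy are

$$\ell_V\equiv\mathbb E\Big[1-\max_{y}\mu_{Y|V}(y|V)\Big],\qquad H(Y|V)\equiv-\mathbb E\ln\mu_{Y|V}(Y|V).\tag{3}$$

By (2), $\ell_V$ is the least error probability of a rule based on $V$, and any rule that maximizes the posterior attains it. It is written $\ell(\mu_{V,Y})$ in [1]. Also by (2), $H(Y|V)$ is the mean Shannon entropy of the posterior, so it is finite.

### B. Representations and Their Losses

A *representation* of $X$ is a variable $U=\eta(X)$, where $\eta$ is a measurable map into any measurable space. Let

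$$\tilde U\equiv\arg\max_y\mu_{Y|X}(y|X),$$

with ties broken in any measurable way. This rule attains the MPE, and every rule based on $U$ is also a rule based on $X$. Hence

$$\mathbb P(Y\ne\tilde U)=\ell_X\le\ell_U.\tag{4}$$

The *operation loss* of $U$ is $\ell_U-\ell_X$. Its *weak information loss* is

$$I(\tilde U;Y|U)=I((\tilde U,U);Y)-I(U;Y)=H(Y|U)-H(Y|\tilde U,U).\tag{5}$$

## III. Formalization

The following notions are those of [1]. Let $\{U_i\}_{i\ge1}$ be representations of $X$, possibly with values in different spaces.

**Definition 1.** The sequence $\{U_i\}_{i\ge1}$ is *operationally sufficient* (OS) for $\mu_{X,Y}$ if $\lim_{i\to\infty}\ell_{U_i}=\ell_X$.

**Definition 2.** The sequence $\{U_i\}_{i\ge1}$ is *weakly information sufficient* (WIS) for $\mu_{X,Y}$ if $\lim_{i\to\infty}I(\tilde U;Y|U_i)=0$.

## IV. From Information Loss to Operation Loss

### A. A Non-Asymptotic Bound

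**Theorem 1.** *For every model $\mu_{X,Y}$, every representation $U$ and every $t\in(0,1)$,*

$$t\,\ell_U\le I(\tilde U;Y|U)+\ell_X\ln\frac1{1-t}.\tag{6}$$

The proof is in Section VII-A.

Remarks on Theorem 1:

1. The bound has a direct reading. A forecaster who knows $U$ and is then told $\tilde U$ can multiply the probabilities of all other labels by $1-t$. On average this frees a mass of at least $t\,\ell_U$. It costs $\ln\frac1{1-t}\approx t$ in logarithmic loss, but only when $\tilde U$ is wrong. By (6), the saving minus the cost is at most the information received.

2. The parameter $t$ can be eliminated, which gives the explicit rate below. This step is not needed for the main theorem.

**Corollary 1.** $\ \sqrt{\ell_U}\le\sqrt{\ell_X}+\sqrt{I(\tilde U;Y|U)}$.

*Proof.* Write $I=I(\tilde U;Y|U)$. Since $\ln\frac1{1-t}\le\frac t{1-t}$, (6) gives $\ell_U\le I/t+\ell_X/(1-t)$. For any $a>\sqrt I$ and $b>\sqrt{\ell_X}$, the choice $t=a/(a+b)$ yields $\ell_U\le(a+b)^2$. Let $a\downarrow\sqrt I$ and $b\downarrow\sqrt{\ell_X}$. ∎

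### B. The Main Theorem

**Theorem 2** (Silva, Tobar, Vicuña and Cordova [1, Th. 2]). *If a sequence of representations $\{U_i\}_{i\ge1}$ is WIS for $\mu_{X,Y}$, then it is OS for $\mu_{X,Y}$.*

The proof is in Section VII-B.

Remarks on Theorem 2:

1. The encoders need only be measurable. We assume no density for $X$, no nesting of the representations and no uniqueness of the MPE rule.

2. Hafez-Kolahi et al. [13, Lem. 3] obtained a related linear bound by symmetrization. Applied to the Markov chain $Y-(\tilde U,U)-U$, it gives $\ell_U\le2\ell_X+3I(\tilde U;Y|U)$, which implies OS when $\ell_X=0$. The bound (6) covers every model because, after division by $t$, its coefficient of $\ell_X$ tends to one as $t\downarrow0$.

## V. Weak Informational Sufficiency over a Class of Models

The variable $\tilde U$ depends on the model, which is unknown in a learning problem. For this reason, [1] also considers a class $\Lambda=\{\mu^\theta_{X,Y},\ \theta\in\Theta\}$ with MPE rules $r_\theta$.

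**Definition 3.** A measurable map $\eta^*$ is *OS for $\Lambda$* if $H(r_\theta(X)|\eta^*(X))=0$ under $\mu^\theta_{X,Y}$, for every $\theta\in\Theta$.

**Theorem 3** ([1, Th. 4]). *Let $\eta^*$ be OS for $\Lambda$. Then $\{U_i\}_{i\ge1}$ is OS for every model in $\Lambda$ under which $I(\eta^*(X);Y|U_i)\to0$.*

The proof is in Section VII-C. Taking $\eta^*$ to be the identity shows that the stronger condition $I(U_i;Y)\to I(X;Y)$ also implies OS.

## VI. Summary and Discussion

The implication from WIS to OS rests on the same tangent-line inequality as the non-negativity of information. The table lists what each route uses beyond the definitions and conditioning.

| Route | Ingredients |
|---|---|
| Original proof [1] | Ho–Verdú bound, optimization over the simplex, convergence in probability, sufficient partitions |
| Decoupling [5], [6] | Conditionally independent copy, Donsker–Varadhan inequality, Hoeffding's lemma |
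| Total variation, as in [8] | Pinsker's inequality (log-sum inequality and a two-point estimate) |
| This paper | $\ln z\le z-1$, applied once |

No accuracy is given up by this method. With another choice of the two weights, the same computation gives a bound at least as strong as (1) (Remark 1 below).

## VII. Proofs of the Main Results

### A. Proof of Theorem 1

For $y\in\mathcal Y$, put

$$p_y=\mathbb P(Y=y\mid\tilde U,U),\qquad q_y=\mathbb P(Y=y\mid U),\qquad w_y=1-t\,\mathbf 1\{y\ne\tilde U\}.$$

Let $Z=w_Yq_Y/p_Y$, which is almost surely positive and finite. By (3)–(5),

$$\mathbb E\ln Z=\ell_X\ln(1-t)-I(\tilde U;Y|U).\tag{7}$$

By (2) with $V=(\tilde U,U)$, and because $q_{\tilde U}\le\max_yq_y$,

$$\mathbb EZ=\mathbb E\sum_{y:\,p_y>0}w_yq_y\le\mathbb E\sum_yw_yq_y=1-t\,\mathbb E[1-q_{\tilde U}]\le1-t\,\ell_U.\tag{8}$$

Since $\ln Z\le Z-1$, (7) and (8) give (6). ∎

### B. Proof of Theorem 2

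Fix $t\in(0,1)$. By (4), (6) and the WIS hypothesis,

$$\ell_X\le\liminf_{i\to\infty}\ell_{U_i}\le\limsup_{i\to\infty}\ell_{U_i}\le\ell_X\cdot\frac1t\ln\frac1{1-t}.$$

The right-hand side tends to $\ell_X$ as $t\downarrow0$. ∎

### C. Proof of Theorem 3

Fix $\theta$, and put $\tilde U=r_\theta(X)$ and $W=\eta^*(X)$. Since $H(\tilde U|W)=0$, the conditional law of $\tilde U$ given $W$ is almost surely a point mass. Thus $\tilde U$ is almost surely a function of $W$.

Repeat Section VII-A with $p_y=\mathbb P(Y=y\mid W,U)$. Each $w_yq_y$ is almost surely a function of $(W,U)$, so (8) is unchanged, while (7) holds with $I(W;Y|U)$ in place of $I(\tilde U;Y|U)$. Therefore (6) holds with the same replacement, and the limits in Section VII-B finish the proof. ∎

**Remark 1.** In Section VII-A, take instead $w_y=\alpha$ for $y=\tilde U$ and $w_y=\beta$ otherwise, where $\alpha\ge\beta>0$. The same two computations give

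$$(1-\ell_X)\ln\alpha+\ell_X\ln\beta-I(\tilde U;Y|U)\le\alpha(1-\ell_U)+\beta\,\ell_U-1 .$$

Since $\ell_X\le\ell_U\le1-1/M$, we may choose $\alpha=(1-\ell_X)/(1-\ell_U)$ and $\beta=\ell_X/\ell_U$. If $\ell_X=0$, we let $\beta\downarrow0$ instead and read the first term below as zero. This yields

$$I(\tilde U;Y|U)\ge\ell_X\ln\frac{\ell_X}{\ell_U}+(1-\ell_X)\ln\frac{1-\ell_X}{1-\ell_U}.$$

This is a conditional form of the generalized Fano inequality, which is usually derived by data processing [14], [15]. By the two-point case of Pinsker's inequality, its right-hand side is at least $2(\ell_U-\ell_X)^2$, so it implies (1). None of the proofs above uses this remark.
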